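# Dynamic Re-convergence for Distributed Articulation Point Identification: A Counterexample and a Short Proof for a Repaired Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Zheng, Zhang and Liu state that their incremental protocol restores correct reachability and distance states once the topology of an $n$-node network has been fixed for $2n$ rounds. This statement is false. After a chord is deleted from a seven-node cycle, a distance stays wrong forever and a node of the cycle reports itself as an articulation point. We replace one branch of the protocol by the classical capped Bellman–Ford step. For the repaired protocol we prove the full $2n$-round guarantee, under arbitrary edge changes and without assuming connectivity, by a counting argument and one identity.

## 1. Introduction

### 1.1 Motivation and Literature Review

A connected network survives the loss of any one node exactly when it has no *articulation point* (AP). If the whole graph is known, depth-first search finds all APs (Tarjan, 1972). If links change and nodes talk only to their neighbors, the information used to detect APs must also be kept up to date.

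One approach uses hop distances computed by maximum consensus. In static networks, Venkateswaran et al. (2024) detect bridges in this way, and Xie et al. (2025b) detect APs. Xie et al. (2025a) extend the method to time-varying networks. In their protocol, each edge change launches a flag that erases some distances, and maximum consensus then refills them. Their main theorem, *Dynamic Re-convergence*, asserts that all states are correct after $2n$ rounds without a change.

Recovery of distances has also been studied in routing and self-stabilization, where nodes repeatedly apply the recursion of Bellman (1958). The protocol of Tajibnapis (1977) does so under link changes and treats the value $n$ as "unreachable". Dolev et al. (1993) prove recovery from arbitrary states, and Devismes and Johnen (2016) give exact round bounds for connected networks. Mo et al. (2019) and Miller et al. (2025) treat weighted versions. In these algorithms a node can revise a finite distance. In the protocol of Xie et al. (2025a) it can do so only after an erasure, and this difference causes the failure shown below.

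### 1.2 Statement of Contributions

The Dynamic Re-convergence theorem cannot be proved for the protocol as stated. We disprove it, and then prove the same conclusion under the same hypotheses for a modified protocol.

- **Counterexample.** The theorem fails for a single deletion from a correct state, with the graph biconnected before and after (Theorem 2). The AP output is wrong too (Corollary 7). The original protocol does stop changing after $2n$ static rounds (Proposition 3), but possibly at wrong values.
- **Repair and short proof.** We change only the branch executed when no flag is present. The $2n$-round guarantee then holds for arbitrary edge changes, including those that disconnect the graph (Theorem 4). The proof needs no analysis of which entries the flags erase.

The division into $n$ rounds for flags and $n$ rounds for distances is taken from Xie et al. (2025a). The replacement rule and the induction behind it are classical. We know of no earlier counterexample or correction to their theorem.

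## 2. Problem Formulation

This section fixes the notation, states the claim under examination, and recalls the static protocol.

### 2.1 Notation and Graph Theory

Graphs are undirected and have node set $\mathcal V=\{1,\dots,n\}$. We write $\mathcal N_i$ for the neighbors of $i$, and put $\overline{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The set $\mathbb N$ contains $0$, and $\min\emptyset=\infty$. A node $i$ of a connected graph $\mathcal G$ is an AP if $\mathcal G-i$ has more than one component.

Let $d^*_{ik}\in\{0,\dots,n-1,\infty\}$ be the distance from $i$ to $k$. Let $x^*_{ik}$ be $1$ if this distance is finite and $0$ otherwise. In every graph, connected or not,

$$
d^*_{kk}=0,\qquad d^*_{ik}=1+\min_{j\in\mathcal N_i}d^*_{jk}\quad(i\ne k). \tag{1}
$$

### 2.2 Problem Settings

Rounds are synchronous, and every node knows $n$. The graph at time $t$ is $\mathcal G[t]$, with neighborhoods $\mathcal N_i[t]$. Any number of edges may change in a round. For each destination $k$, node $i$ stores a bit $x_{ik}[t]$ and an estimate $d_{ik}[t]\in\mathbb N\cup\{\infty\}$.

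An interval $[T,T']$ is *static* if $\mathcal G[t]=\mathcal G[T]$ throughout it. Starred values refer to $\mathcal G[T]$.

**Claim** (Xie et al., 2025a, Section 3.4). *Whatever changes occur up to time $T$, if $[T,T+2n]$ is static, then $(x[T+2n],d[T+2n])=(x^*,d^*)$.*

### 2.3 Preliminaries on Distributed Estimation

Initially $(x_{ik},d_{ik})$ equals $(1,0)$ for $i=k$ and $(0,\infty)$ otherwise. In each round a node computes provisional values $\widehat x_i,\widehat d_i$, which become its state unless an incident edge changes. The maximum consensus step is

$$
\widehat x_i[t]=\bigvee_{j\in\overline{\mathcal N}_i[t]}x_j[t-1]. \tag{2}
$$

Distances follow the bits:

$$
\widehat d_{ik}[t]=
\begin{cases}
d_{ik}[t-1], & \widehat x_{ik}[t]=x_{ik}[t-1],\\
\infty, & \widehat x_{ik}[t]<x_{ik}[t-1],\\
1+\min_{j\in\mathcal N_i[t-1]}d_{jk}[t-1], & \widehat x_{ik}[t]>x_{ik}[t-1].
\end{cases} \tag{3}
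$$

If the graph has never changed, $x_{ik}$ becomes $1$ exactly at the time equal to the distance from $i$ to $k$. By induction on that distance, (3) then records the correct value.

## 3. Incremental Update Mechanism and Its Repair

Sections 3.1–3.3 describe the protocol of Xie et al. (2025a), which we call the *original protocol*. Section 3.4 gives the counterexample and the repair.

### 3.1 Change Flag Propagation

When an edge changes at time $t$, both endpoints generate the same flag. It records the type of change, the unordered edge, and $t$. Node $i$ *holds* a set $\Phi_i[t]$ of flags and keeps a history $\mathcal H_i[t]$, both initially empty. In round $t$ it *accepts* the flags in

$$
\widetilde\Phi_i[t]=\Big(\bigcup_{j\in\mathcal N_i[t-1]}\Phi_j[t-1]\Big)\setminus\mathcal H_i[t-1]. \tag{4}
$$

The set $\Phi_i[t]$ consists of these flags and those that $i$ generates at time $t$.

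The history update can be read in two ways:

$$
\text{(H1)}\quad \mathcal H_i[t]=\mathcal H_i[t-1]\cup\widetilde\Phi_i[t],
\qquad
\text{(H2)}\quad \mathcal H_i[t]=\mathcal H_i[t-1]\cup\Phi_i[t].
$$

Rule (H1) is the formula displayed by Xie et al. Rule (H2) matches their verbal definition, which includes a node's own flags. All results below hold under either rule.

**Lemma 1.** *If $[T,T']$ is static, no flag is held at any time in $[T+n,T']$.*

*Proof.* See Appendix A.

### 3.2 Consensus Update Strategy

Node $i$ computes $\widehat x_i[t]$ by one of three rules and then applies (3).

**Case 1: $\widetilde\Phi_i[t]\neq\emptyset$.** The *senders* of a flag $\phi$ form the set $\mathcal S(\phi)=\{j\in\mathcal N_i[t-1]:\phi\in\Phi_j[t-1]\}$. Let $\mathcal N_i^{\rm hist}$ be the union of $\mathcal S(\phi)$ over $\phi\in\mathcal H_i[t-1]$. Then

$$
\widehat x_i[t]=\Big(\bigvee_{j\in\mathcal N_i^{\rm hist}\cup\{i\}}x_j[t-1]\Big)\wedge\bigwedge_{\phi\in\widetilde\Phi_i[t]}\ \bigvee_{j\in\mathcal S(\phi)}x_j[t-1]. \tag{5}
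$$

**Case 2: $\widetilde\Phi_i[t]=\emptyset$ and $\Phi_i[t-1]\neq\emptyset$.** The node waits: $\widehat x_i[t]=x_i[t-1]$.

**Case 3: $\widetilde\Phi_i[t]=\Phi_i[t-1]=\emptyset$.** The node applies (2).

### 3.3 Local State Correction

Suppose that edge $(i,j)$ changes at time $t$. Node $i$ *erases* entry $k$, setting it to $(0,\infty)$, if $d_{ik}[t-1]>d_{jk}[t-1]$ or if either value is infinite. Entries that are not erased take their provisional values.

### 3.4 Algorithm and Analysis

**Theorem 2 (Failure of Re-convergence).** *Let $C$ be the cycle $(1,2,\dots,7,1)$, and let $T\ge4$. Let $\mathcal G[t]$ be $C$ with the chord $(3,5)$ for $t<T$, and $C$ for $t\geq T$. Under the original protocol, with the initialization of Section 2.3,*

$$
d_{3,7}[t]=4\quad\text{for all }t\ge T+4,\qquad\text{whereas}\qquad d^*_{3,7}=3.
$$

*In particular, the Claim is false, and it remains false if $2n$ is replaced by any larger bound.*

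*Proof.* See Appendix B. The execution is tabulated in Section 5.

The gap in Appendix C of Xie et al. (2025a) lies in the final induction. That induction needs a neighbor on a shortest path to hold its correct distance when a node's bit returns to $1$. But the bit can return through another neighbor while the shortest path is still erased. The first line of (3) then preserves the wrong value.

The following weaker statement does hold.

**Proposition 3.** *Run the original protocol, and let $[T,T']$ be static with $T'\ge T+2n$. The states are constant on $[T+2n,T']$. On that interval, $x_{ik}=1$ if and only if $x_{jk}[T+n]=1$ for some $j$ in the component of $i$.*

*Proof.* See Appendix C.

To repair the protocol, we let a node in Case 3 recompute its distances and derive its bits from them. Write $\langle a\rangle=a$ for $a<n$ and $\langle a\rangle=\infty$ for $a\ge n$. The new rule is

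$$
\widehat d_{ik}[t]=
\begin{cases}
0,& i=k,\\
\big\langle 1+\min_{j\in\mathcal N_i[t-1]}d_{jk}[t-1]\big\rangle,& i\ne k,
\end{cases}
\qquad
\widehat x_{ik}[t]=1\iff\widehat d_{ik}[t]<\infty. \tag{6}
$$

> **Algorithm 1. Repaired protocol at node $i$ in round $t$**
>
> 1. Accept flags by (4).
> 2. In Cases 1 and 2, compute $\widehat x_i[t]$ as in Section 3.2 and $\widehat d_i[t]$ by (3).
> 3. In Case 3, compute both by (6).
> 4. Apply the correction of Section 3.3, and generate flags for incident changes.
> 5. Update the history, and send $x_i[t],d_i[t],\Phi_i[t]$ to all neighbors.

Only step 3 differs from the original protocol. No new variable or message is needed, and nodes still exchange no adjacency lists.

**Theorem 4 (Dynamic Re-convergence of the Repaired Protocol).** *Run Algorithm 1 under an arbitrary sequence of edge additions and deletions. If $[T,T']$ is static and $T'\ge T+2n$, then*

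$$
(x[t],d[t])=(x^*,d^*)\qquad\text{for all }t\in[T+2n,T'].
$$

*The graphs need not be connected. The bits at time $T$ may be arbitrary, and the estimates at time $T$ may be any elements of $\mathbb N\cup\{\infty\}$.*

*Proof.* See Appendix D.

**Remark 5.** The proof uses Lemma 1 and one identity: after $s\le n$ consecutive rounds of (6), the estimates satisfy $\min(d_{ik},s)=\min(d^*_{ik},s)$. This combines the two standard invariants of self-stabilizing breadth-first search, namely that near nodes are correct and far nodes have large estimates (Dolev et al., 1993). The argument of Xie et al. relies on a lemma about (5) and on a case analysis of the correction rule. Neither is needed here.

**Remark 6.** If flags and corrections are dropped and (6) is applied in every round, the same identity gives correct states after $n$ static rounds. This is the classical distance-vector algorithm. The other $n$ rounds in Theorem 4 only allow the flags to disappear.

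## 4. Distributed AP Identification in Time-Varying Networks

We recall the test of Xie et al. (2025b), as quoted in Xie et al. (2025a, Section 4.2). For finite estimates, let $\mathcal P_i$ consist of the pairs $\{j,l\}$ of distinct neighbors of $i$ that satisfy at least one of the following:

- **(a)** $d_{jl}=d_{il}$ and $d_{lj}=d_{ij}$;
- **(b)** $d_{jp}\le d_{ip}$ and $d_{lp}\le d_{ip}$ for some $p\notin\overline{\mathcal N}_i$.

Node $i$ reports itself as an AP when the graph $(\mathcal N_i,\mathcal P_i)$ has more than one component.

**Corollary 7.**

1. *In the execution of Theorem 2, the test applied to $d[t]$ reports node $4$ as an AP for every $t\ge T+4$, although $C$ has no AP.*
2. *Under the hypotheses of Theorem 4, suppose also that $\mathcal G[T]$ is connected. Then the test applied to $d[t]$ reports exactly the APs of $\mathcal G[T]$ for every $t\in[T+2n,T']$.*

*Proof.* See Appendix E, which includes a proof of the test for completeness.

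## 5. A Worked Execution

The table lists $(d_{1,7},\dots,d_{7,7})$ in the execution of Theorem 2. An entry is underlined when its node holds the flag.

| Time | Rule (H1) | Rule (H2) |
|---|---|---|
| $T-1$ | $1,2,3,3,2,1,0$ | $1,2,3,3,2,1,0$ |
| $T$ | $1,2,\underline\infty,3,\underline2,1,0$ | $1,2,\underline\infty,3,\underline2,1,0$ |
| $T+1$ | $1,\underline\infty,\infty,\underline3,2,\underline1,0$ | $1,\underline\infty,\infty,\underline3,2,\underline1,0$ |
| $T+2$ | $\underline\infty,\infty,\underline\infty,3,\underline2,1,\underline0$ | $\underline\infty,\infty,4,3,2,1,\underline0$ |
| $T+3$ | $\infty,\infty,\infty,3,2,1,0$ | $\infty,5,4,3,2,1,0$ |
| $T+4$ | $1,\infty,4,3,2,1,0$ | $1,5,4,3,2,1,0$ |
| $\ge T+5$ | $1,2,4,3,2,1,0$ | $1,5,4,3,2,1,0$ |

The first row is correct both before and after the deletion. The flag erases the estimates at nodes $3,2,1$, and node $3$ recovers through node $4$ before its shorter route is available again.

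All reachability bits return to $1$. The error metric in the simulations of Xie et al. (2025a) compares only $x$ with $x^*$, so it cannot detect this failure.

## 6. Conclusion

The original protocol can keep a wrong distance forever and misidentify an AP after a single edge deletion. Using the capped Bellman–Ford step in Case 3 restores correct states within $2n$ static rounds after arbitrary edge changes. When the final graph is connected, it also restores correct AP identification.

## Appendix A. Proof of Lemma 1

No flag is generated in $(T,T']$. By (4), a flag $\phi$ held at some time in $[T+n,T']$ is therefore held at each of the $n+1$ times $T,\dots,T+n$. Under (H2), each of the $n$ nodes holds $\phi$ at most once, which is a contradiction.

Under (H1), each node accepts $\phi$ at most once. Hence exactly one node accepts it in each of the rounds $T+1,\dots,T+n$, every node does so, and none did so earlier. Its holders at time $T$ are thus its two generators.

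Each generator accepts $\phi$, so it has a neighbor in $\mathcal G[T]$. That neighbor accepts at $T+1$, so the generator accepts by $T+2$. The two generators accept in different rounds, so one of them accepts at $T+1$, necessarily from the other. But then they are adjacent and both accept at $T+1$, a contradiction. $\square$

## Appendix B. Proof of Theorem 2

The initial graph has diameter $3$, so all states are correct at time $T-1$. Only one flag is ever generated. By (4), it is held by

- nodes $3,5$ at time $T$;
- nodes $2,4,6$ at time $T+1$;
- nodes $1,7$ at time $T+2$, together with nodes $3,5$ under (H1);
- no node afterwards.

A node accepting the only flag has an empty history. So (5) keeps its bit for a destination if some sender has bit $1$, and sets it to $0$ otherwise.

Fix $k\in\{5,6,7\}$ and put $m=k-4$. At time $T-1$ we have $d_{3k}=d_{4k}=m$ and $d_{5k}=m-1$. We follow the entries for destination $k$.

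*Round $T$.* The correction erases the entry of node $3$ and keeps that of node $5$.

*Round $T+1$.* Node $3$ waits. Node $2$ has node $3$ as its only sender, so its entry is erased. Node $4$ has node $5$ among its senders, so it keeps its entry. It never accepts a flag again, so $d_{4k}=m$ forever.

*Round $T+2$.* Node $2$ waits. Node $1$ has node $2$ as its only sender, so its entry is erased.

Under (H2), node $3$ is in Case 3 in round $T+2$. It sees $d_{2k}=\infty$ and $d_{4k}=m$, so its bit returns to $1$ and (3) gives $d_{3k}=m+1$.

Under (H1), node $3$ is in Case 1 in round $T+2$ and in Case 2 in round $T+3$, so its bit stays $0$. The bit of node $2$ is still $0$ at time $T+3$, because nodes $1,2,3$ all have bit $0$ at time $T+2$. In round $T+4$, node $3$ is in Case 3 and sees $d_{2k}=\infty$ and $d_{4k}=m$. Again it sets $d_{3k}=m+1$.

Under either rule node $3$ remains in Case 3 from then on. Its bit stays $1$, so (3) never changes its estimate. The execution is also symmetric under $i\mapsto8-i$. Hence, for all $t\ge T+4$,

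$$
\begin{aligned}
d_{3k}[t]&=d_{4k}[t]+1 &&(k=5,6,7),\\
d_{5k}[t]&=d_{4k}[t]+1 &&(k=1,2,3).
\end{aligned} \tag{7}
$$

In particular $d_{3,7}[t]=4$, whereas the path $(3,2,1,7)$ gives $d^*_{3,7}=3$. $\square$

The discussion of Fig. 2 in Xie et al. (2025a) suggests that a flag might cross the deleted edge once more, although (4) does not allow this. The counterexample survives that reading. Under (H2) the extra copy is discarded. Under (H1), nodes $3$ and $5$ accept at $T+1$ and wait at $T+2$, while nodes $2$ and $4$ act as above in those rounds. Node $3$ then sets $d_{3k}=m+1$ at $T+3$, and (7) still holds.

## Appendix C. Proof of Proposition 3

By Lemma 1, every node applies (2) in every round of $(T+n,T']$. Thus $x_{ik}[T+n+s]$ is the maximum of $x_{jk}[T+n]$ over the nodes $j$ within distance $s$ of $i$. For $s\ge n-1$, these nodes form the whole component of $i$. Once the bits are constant, (3) keeps the estimates constant. $\square$

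## Appendix D. Proof of Theorem 4

Fix $t\in[T+2n,T']$ and a destination $k$, and put $t_0=t-n$. By Lemma 1, in rounds $t_0+1,\dots,t$ every node applies (6) on $\mathcal G[T]$, with no correction. We show that

$$
\min\big(d_{ik}[t_0+s],\,s\big)=\min\big(d^*_{ik},\,s\big)\qquad(i\in\mathcal V,\ 0\le s\le n). \tag{8}
$$

Both sides are $0$ if $s=0$ or $i=k$. Suppose that (8) holds for some $s<n$, and let $i\ne k$. Since $s+1\le n$, the operation $\langle\cdot\rangle$ has no effect on a minimum with $s+1$. By (6), the induction hypothesis, and (1),

$$
\begin{aligned}
\min\big(d_{ik}[t_0+s+1],\,s+1\big)
&=1+\min\Big(\min_{j\in\mathcal N_i}d_{jk}[t_0+s],\,s\Big)\\
&=1+\min\Big(\min_{j\in\mathcal N_i}d^*_{jk},\,s\Big)\\
&=\min\big(d^*_{ik},\,s+1\big).
\end{aligned}
$$

This proves (8). Both $d_{ik}[t]$ and $d^*_{ik}$ lie in $\{0,\dots,n-1,\infty\}$, so the case $s=n$ shows that they are equal. Then (6) gives $x_{ik}[t]=x^*_{ik}$. $\square$

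## Appendix E. Proof of Corollary 7

*Part 1.* We have $\mathcal N_4=\{3,5\}$. By (7), $d_{3,5}\ne d_{4,5}$, so (a) fails. Also $d_{3p}>d_{4p}$ for $p=6,7$ and $d_{5p}>d_{4p}$ for $p=1,2$, so (b) fails. Thus $\mathcal P_4=\emptyset$, and node $4$ reports itself as an AP.

*Part 2.* By Theorem 4, $d=d^*$, so (a) says that $j$ and $l$ are adjacent. Put $\mathcal G=\mathcal G[T]$. Every component of $\mathcal G-i$ contains a neighbor of $i$. It therefore suffices to show that two neighbors are connected in $(\mathcal N_i,\mathcal P_i)$ if and only if they are connected in $\mathcal G-i$.

For $p\ne i$, let $A(p)=\{j\in\mathcal N_i:d_{jp}\le d_{ip}\}$. If $j\in A(p)$, a shortest path from $j$ to $p$ avoids $i$, since a path through $i$ has length at least $1+d_{ip}$. Hence every pair in $\mathcal P_i$ is connected in $\mathcal G-i$.

Conversely, each $A(p)$ is connected in $(\mathcal N_i,\mathcal P_i)$. If $p\notin\mathcal N_i$, it is a clique by (b). If $p\in\mathcal N_i$, it contains $p$, and its other members are joined to $p$ by (a).

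Now let $(p,q)$ be an edge of $\mathcal G-i$, labeled so that $d_{ip}\le d_{iq}$. Let $j$ follow $i$ on a shortest path from $i$ to $p$. Then $d_{jq}\le d_{jp}+1=d_{ip}\le d_{iq}$, so $j\in A(p)\cap A(q)$. Along any path in $\mathcal G-i$, the sets $A(p)$ therefore lie in one component of $(\mathcal N_i,\mathcal P_i)$. Since $l\in A(l)$ for every $l\in\mathcal N_i$, the converse follows. $\square$
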